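# Poisson Sampling Can Square the Number of Particles Needed by an Ensemble Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ensemble filters for linear stochastic systems in which the particles follow independent copies of the state equation and are updated inside their affine hull. This covers the vanilla filter and excludes localization and additive inflation. We ask how many particles are needed to keep the mean square error bounded. We construct fully observed systems of large dimension $n$, with a fixed growth rate, for which $13\sqrt n$ particles suffice under periodic sampling. Under Poisson sampling at the same mean rate, every such filter needs a number proportional to $n$. Any fixed probability of packet loss has the same effect. The exponent two is optimal: for every controllable, fully observed system sampled faster than twice its spectral abscissa, the Poisson ensemble size is at most a universal constant times the square of the periodic one.

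## 1. Introduction

Estimating the state of a large dynamical system from noisy data is limited by computation as well as by information. The Kalman filter propagates an $n\times n$ covariance matrix. The ensemble filter of Evensen (1994) replaces this matrix by $M$ simulated trajectories, which is attractive when $M$ is much smaller than $n$.

Much of the long-time theory concerns large ensembles; see Bishop and Del Moral (2023) for continuous time. In discrete time, Del Moral et al. (2026) obtain time-uniform estimates for possibly unstable systems when the ensemble size exceeds the dimension. For smaller ensembles, Majda and Tong (2018) combine a low effective dimension with inflation and spectral projection. Without process noise, the covariance collapses onto the unstable and neutral directions (Bocquet et al., 2017). In that setting, Cheng et al. (2026) prove time-uniform accuracy with a size governed by the unstable dimension and an effective rank. These size requirements do not address random observation times.

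Random arrivals of measurements are well studied for the optimal filter, whose expected covariance is bounded above a critical arrival rate (Sinopoli et al., 2004). Irregular timing can even improve this threshold (Park and Sahai, 2013). Tanwani and Yufereva (2024) propose a vanilla ensemble filter for Poisson-sampled observations as a cheaper substitute for the Riccati equation. For scalar systems they state an $O(1/M)$ bound on the bias of the empirical covariance, under a lower bound on the sampling rate. They leave higher dimensions and a better understanding of the rate to future work.

Our objective is to determine how much of the computational saving survives Poisson sampling in higher dimensions. We impose only a bounded mean square error, which any time-uniform mean square approximation of a bounded-error optimal filter must have. We show that replacing a periodic clock by a Poisson clock of the same rate can square the necessary ensemble size, and cannot do worse under the assumptions of Section 2. In our example, the Poisson-sampled ensemble must store order $n^2$ numbers, as the Riccati equation does, while the periodically sampled ensemble stores order $n^{3/2}$. To our knowledge, no such separation was known.

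An ensemble update acts as a control along a random subspace. The closest work in this respect is that of Arya et al. (2021), on discrete-time stabilization along one uniformly random direction. Here the subspace depends on the dynamics, the elapsed time and the earlier updates. Our proofs borrow a Gaussian splitting argument from Halko et al. (2011) and the reflection of unstable poles from minimum-energy control (Kwakernaak and Sivan, 1972). The example is guided by the dimension count for time- and band-limited signals of Landau and Pollak (1962).

## 2. Problem Setup

### 2.1. System class

The state evolves in $\mathbb R^n$ according to
$$dx_t=Ax_t\,dt+G\,d\omega_t, \tag{1}$$
where $\omega$ is a standard Wiener process and $(A,G)$ is controllable. Put
$$\Phi_t=e^{At},\qquad W_t=\int_0^t\Phi_sGG^\top\Phi_s^\top ds,$$
so that $W_t\succ0$ for $t>0$. With $\mu_1,\dots,\mu_n$ the eigenvalues of $A$, let
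$$\alpha=\max_j\operatorname{Re}\mu_j,\qquad h=\sum_j\max\{\operatorname{Re}\mu_j,0\}.$$
The number $h$ is the continuous-time form of the entropy in data-rate theorems (Nair and Evans, 2004).

### 2.2. Measurement process

At times $0<\tau_1<\tau_2<\cdots$ we observe the whole state in noise:
$$y_k=x_{\tau_k}+\nu_k,\qquad \nu_k\ \text{i.i.d. }\mathcal N(0,V),\quad V\succ0.$$
We consider three clocks:

- *periodic*, with $\tau_k=k/\lambda$;
- *Poisson*, with intensity $\lambda$;
- *lossy*, in which each periodic sample is deleted independently with probability $q\in(0,1)$.

The clock, the noises and the initial data are mutually independent. The initial data, including those of the particles, are square integrable.

### 2.3. Optimal filter

We assume throughout that $\lambda>2\alpha$. Consider the estimator that resets to $y_k$ at time $\tau_k$ and then follows $\dot x=Ax$. Its mean square error is bounded under the periodic clock. It is also bounded under the Poisson clock, because the time since the last sample exceeds $s$ with probability at most $e^{-\lambda s}$. The optimal filter therefore has bounded error under both clocks.

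## 3. Ensemble Filters and Their Size

### 3.1. Ensemble filters

The vanilla filter has $M\ge2$ particles, which satisfy
$$dS^i_t=AS^i_t\,dt+G\,d\omega^i_t,\qquad i=1,\dots,M, \tag{2}$$
between samples. Let $\widehat S_t$ be their mean and $Q_t=\frac1M\sum_i(S^i_t-\widehat S_t)(S^i_t-\widehat S_t)^\top$. The update is
$$S^i_{\tau_k}=S^i_{\tau_k-}+K_k\big(y_k-S^i_{\tau_k-}-\nu^i_k\big),\qquad K_k=Q_{\tau_k-}(Q_{\tau_k-}+\widetilde V)^{-1}, \tag{3}$$
with independent $\nu_k^i\sim\mathcal N(0,\widetilde V)$. For $\widetilde V=V$ this is the filter of Tanwani and Yufereva (2024) with output matrix $I$. We allow $\widetilde V\succ0$ to be tuned.

Our lower bounds apply to a much larger class.

**Definition 1.** A *hull filter* consists of $M\ge2$ right-continuous particles such that:

1. between samples they satisfy (2);
2. at each sample, every new particle lies in the affine hull of the old particles;
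3. the state and the particles are adapted to a filtration $(\mathcal F_t)$ for which $(\omega,\omega^1,\dots,\omega^M)$ is a standard Wiener process and all sampling times are $\mathcal F_0$-measurable.

The filter *tracks* if $\sup_t\mathbb E|\widehat S_t-x_t|^2<\infty$.

The class contains (3), square-root updates, multiplicative inflation and resampling. Condition 3 even lets an update use the true state and the future sampling times. Our upper bounds use only the filter (2)–(3), so all results remain true if this extra information is forbidden.

### 3.2. Main results

Let $M_{\rm per}$ and $M_{\rm Poi}$ be the least sizes of a tracking hull filter under the periodic and Poisson clocks of rate $\lambda$.

**Theorem 2.** *Let $\lambda=1$, and fix $a\in(0,\frac12)$, $p\in(0,2]$ and $q\in(0,1)$. For all sufficiently large $n\equiv1 \pmod 4$, the system (4) below, which has $\alpha=a$ and $h=an$, has the following properties for every $V\succ0$.*

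1. *Under the periodic clock, the filter (2)–(3) tracks for some $\widetilde V$ and some $M\le13\sqrt n$.*
2. *Under the Poisson clock, every hull filter with $M\le pa^2n/600$ satisfies*
$$\limsup_{t\to\infty}\frac1t\log\mathbb E|\widehat S_t-x_t|^p\ge\frac{pa}4 .$$
3. *Under the lossy clock, the same divergence holds whenever $M\le pa^2n/(600b)$, where $b=\max\{1,2\log(1/q)\}$.*

*In particular, $M_{\rm per}\le13\sqrt n$ and $M_{\rm Poi}>a^2n/300$.*

**Theorem 3.** *For every controllable pair $(A,G)$, observed as in Section 2.2, and every rate $\lambda>\max\{2\alpha,0\}$,*
$$M_{\rm per}\ge\frac1{24}\sqrt{\frac h\lambda},\qquad M_{\rm Poi}\le20\,\frac h\lambda+4 .$$
*The second bound is achieved by the filter (2)–(3) with a suitable $\widetilde V$. Consequently,*
$$M_{\rm Poi}\le12000\,M_{\rm per}^2 .$$

For fixed $a$, the systems of Theorem 2 attain all three inequalities of Theorem 3 up to constant factors. Since $a$ can be arbitrarily small, sampling at any fixed multiple of $2\alpha$ does not remove the separation. We have not optimized the constants.

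### 3.3. An academic example

Let $n=4D+1$, $L=\sqrt n$ and $\delta=e^{-L}$. Identify $\mathbb R^n$ with the real trigonometric polynomials of period $L$ and degree at most $2D$, with norm $\|f\|^2=\int_0^Lf^2$. Let $g$ represent evaluation at zero, so that $\langle g,f\rangle=f(0)$ and $\|g\|^2=n/L=L$. Set
$$A=aI+\frac d{ds},\qquad GG^\top=gg^\top+\delta^2I. \tag{4}$$
Then $\Phi_t=e^{at}U_t$, where $U_tf=f(\cdot+t)$ is orthogonal. The noise is nondegenerate, although badly conditioned.

The state is a growing wave that travels around a circle and is forced almost entirely at one point. Informally, the ensemble can correct only the part of the wave that has just passed this point. During one period of the clock, that part has about $\sqrt n$ degrees of freedom. Under the Poisson clock, a fraction $\varepsilon$ of the wave passes without any sample with probability $e^{-\varepsilon L}$. This stretch has about $\varepsilon n$ degrees of freedom, too many for a small ensemble, and its error grows by nearly $e^{aL}$ before it returns.

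## 4. Analysis of the Ensemble Size

Rescaling time replaces $(A,G)$ by $(A/\lambda,G/\sqrt\lambda)$, so we take $\lambda=1$. For $W\succeq0$ with eigenvalues $w_1\ge w_2\ge\cdots$, write
$$\operatorname{tail}_k(W)=\sum_{i>k}w_i .$$
This is the minimum of $\operatorname{tr}(\Pi W)$ over orthogonal projections $\Pi$ whose kernel has dimension at most $k$.

### 4.1. Distance to the affine hull

Let $d$ be the distance from the origin to the affine hull of points $u^1,\dots,u^M$. When $d>0$,
$$d^{-2}=\min\{|z|^2:\ \langle z,u^i\rangle=1\text{ for all }i\}. \tag{5}$$
We apply this to linear images of the errors $S^i_t-x_t$. An update of a hull filter cannot decrease $d$. The following lemma, proved in Appendix A, controls the motion between updates.

**Lemma 4.** *Let $\eta^0,\dots,\eta^M$ be independent $\mathcal N(0,W)$ vectors, with $W\succ0$, in dimension at least $2M+3$. Let $d'$ be the distance from the origin to the affine hull of the points $u^i+\eta^i-\eta^0$. Then $d'>0$ almost surely. If $\langle z,u^i\rangle=1$ for all $i$, then*
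$$\mathbb E[d'^{-2}]\le|z|^2+\frac{3M}{\operatorname{tail}_{2M+2}(W)}\,z^\top Wz .$$

### 4.2. Divergence under random sampling

We prove items 2 and 3 of Theorem 2. Put $b=1$ for the Poisson clock, and in both cases let $\varepsilon=pa/(4b)\le1/4$.

*Step 1: a large space of localized waves.* We claim that for large $n$ there is a subspace $\mathcal Z$ of dimension $r\ge\varepsilon n/5$ such that
$$|f(s)|\le\delta\|f\|\qquad\text{for } f\in\mathcal Z,\ s\in[\varepsilon L,L]. \tag{6}$$
Consider
$$\chi(s)=\cos^{2D}(\pi s/L)\cdot\frac1{2D+1}\sum_{|j|\le D}e^{2\pi\mathrm ijs/L}.$$
It has degree at most $2D$. On the grid $s_j=jL/(2D+1)$, $0\le j\le 2D$, it equals $1$ at $s_0$ and vanishes elsewhere.

Let $\mathcal Z$ be spanned by the translates $\chi(\cdot-s_j)$ with $s_j\in[\varepsilon L/4,3\varepsilon L/4]$. If $f=\sum c_j\chi(\cdot-s_j)$, then $c_j=f(s_j)$. Hence the translates are independent, $r\ge\varepsilon n/4-1$, and $|c_j|\le\sqrt L\|f\|$. Each $s\in[\varepsilon L,L]$ has circular distance at least $\varepsilon L/4$ from these grid points, so
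$$|f(s)|\le n\sqrt L\,\cos^{2D}(\pi\varepsilon/4)\,\|f\|.$$
The coefficient decays exponentially in $n$, whereas $\delta=e^{-\sqrt n}$. This proves the claim.

The hypothesis on $M$ gives $r\ge26M/a$. Since $2M+2\le2M/a$, we obtain
$$\theta:=\frac{6M}{r-2M-2}\in\Big(0,\frac a4\Big].$$

*Step 2: a moving frame.* Let $\pi_t=\Pi_{\mathcal Z}U_{-t}$, where $\Pi_{\mathcal Z}$ is the orthogonal projection onto $\mathcal Z$. Let $d_t$ be the distance from the origin to the affine hull of the points $\pi_t(S_t^i-x_t)$. Then $|\widehat S_t-x_t|\ge d_t$.

For $t<t'$, equation (1) gives $\pi_{t'}x_{t'}=e^{a(t'-t)}\pi_tx_t+\eta^0$. Here $\eta^0$ is centered Gaussian, with covariance $W$ given by
$$\langle f,Wf\rangle=\int_t^{t'}e^{2a(t'-s)}\big(f(s)^2+\delta^2\|f\|^2\big)ds,\qquad f\in\mathcal Z .$$
If $(t,t')$ contains no sample, the particles obey the same formula up to time $t'-$, with independent copies of $\eta^0$. When $d_t>0$, Lemma 4 with the minimizer in (5) gives
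$$\mathbb E[d_{t'}^{-2}\mid\mathcal F_t]\le e^{-2a(t'-t)}\Big(1+\frac\theta2\operatorname{cond}(W)\Big)d_t^{-2}, \tag{7}$$
where $\operatorname{cond}(W)$ is the ratio of the extreme eigenvalues.

Call the intervals $(jL,jL+\varepsilon L]$, $j\ge0$, *windows*. We use (7) in two cases.

- If $(t,t')$ avoids the windows, then (6) gives $\operatorname{cond}(W)\le2$. The factor in (7) is at most $e^{-2a(t'-t)+\theta}$.
- If $(t,t']$ is a window, then by (6) the integral of $f^2+\delta^2\|f\|^2$ over it lies between $(1-L\delta^2)\|f\|^2$ and $(1+L\delta^2)\|f\|^2$. Thus $\operatorname{cond}(W)\le2e^{2a\varepsilon L}$ for large $n$, and the factor is at most $e^\theta$.

*Step 3: empty windows.* Let $E_k$ be the event that the first $k$ windows contain no sample, and let $J$ be the number of samples in $(0,kL]$. For both random clocks,
$$\mathbb P(E_k)\ge e^{-b\varepsilon kL},\qquad \mathbb E[J\mid E_k]\le kL .$$
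For the lossy clock we used that a window contains at most $2\varepsilon L$ integers when $n$ is large.

On $E_k$, the distance $d_{\varepsilon L}$ equals the distance $d_*$ obtained without any update. The variable $d_*$ is independent of the clock, and it is positive by Lemma 4.

Cut $[\varepsilon L,kL]$ at the samples and at the endpoints of the windows. These points are $\mathcal F_0$-measurable. On $E_k$ there are at most $2k+J$ pieces, each of one of the two kinds above. Iterating (7), on $E_k$,
$$\mathbb E[d_{kL}^{-2}\mid\mathcal F_{\varepsilon L}]\le d_*^{-2}\exp\big(-2a(1-\varepsilon)kL+\theta(2k+J)\big).$$
Apply Jensen's inequality first to $x\mapsto x^{-p/2}$ and then to the exponential of $J$. For $L\ge2$ this yields
$$\mathbb E[d_{kL}^p]\ge\mathbb E[d_*^p]\exp\Big(kL\big(-b\varepsilon+pa(1-\varepsilon)-p\theta\big)\Big)\ge\mathbb E[d_*^p]\,e^{pakL/4}.$$
Items 2 and 3 follow. ∎

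### 4.3. Lower bound under periodic sampling

Suppose first that all eigenvalues of $A$ have positive real part. Define
$$\Sigma_s=e^{-As}GG^\top e^{-A^\top s},\qquad \Gamma=\int_0^\infty\Sigma_s\,ds\succ0.$$
The change of variables $x\mapsto\Gamma^{-1/2}x$ makes $\Gamma=I$, and we then call the pair *normalized*. A normalized pair satisfies $A+A^\top=GG^\top$. Hence $e^{-At}$ is a contraction for $t\ge0$, and
$$\Phi_t\Phi_t^\top=I+W_t,\qquad \Phi_t^{-1}W_t\Phi_t^{-\top}=I-\Phi_t^{-1}\Phi_t^{-\top}=\int_0^t\Sigma_s\,ds. \tag{8}$$

We now prove the first bound of Theorem 3. It is trivial for $h<1$, so let $h\ge1$. Take a tracking hull filter. Apply to the state and the particles the spectral projection onto the eigenvalues with positive real part, and normalize. This preserves controllability, the conditions of Definition 1, tracking and $h$.

*Step 1: tracking forces $\operatorname{tail}_{2M+2}(W_1)\le3M$.* Suppose instead that $\theta:=3M/\operatorname{tail}_{2M+2}(W_1)<1$. Let $d_k$ be the distance from $x_k$ to the hull of the particles at time $k$. It is positive for $k\ge1$ by Lemma 4.

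Let $z_k$ be the minimizer in (5) for the errors at time $k$, and put $z=\Phi_1^{-\top}z_k$. By (8), $|z|^2+z^\top W_1z=d_k^{-2}$. Lemma 4 gives
$$\mathbb E[d_{k+1}^{-2}\mid\mathcal F_k]\le|z|^2+\theta z^\top W_1z\le\rho\,d_k^{-2},$$
with a constant $\rho<1$, because $W_1\succ0$. By Jensen's inequality, $\mathbb E[d_k^2\mid\mathcal F_1]\ge\rho^{1-k}d_1^2$, which contradicts tracking.

Using (8) again, we conclude that
$$\int_0^1\operatorname{tr}\Sigma_s\,ds=\operatorname{tr}\big(W_1(I+W_1)^{-1}\big)\le(2M+2)+3M\le6M. \tag{9}$$

*Step 2: the integral in (9) is at least $\sqrt h/4$.* For $\xi\in\mathbb R$, let $w=\frac12+\mathrm i\xi$ and
$$F(\xi)=(A+wI)^{-1}GG^\top(A+wI)^{-*}.$$
Since $GG^\top=A+A^\top$ and $w+\bar w=1$, we have
$$I-F=BB^*,\qquad B=(A+wI)^{-1}(A-\bar wI).$$
Thus $0\preceq F\preceq I$, and so $\operatorname{tr}F\ge1-\det(I-F)$.

Write $\mu_j=a_j+\mathrm i\xi_j$. Since $(a_j+\frac12)^2\le1\le h$,
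$$\det(I-F)=\prod_j\Big(1-\frac{2a_j}{(a_j+\frac12)^2+(\xi+\xi_j)^2}\Big)\le e^{-\varphi(\xi)},\qquad \varphi(\xi):=\sum_j\frac{2a_j}{h+(\xi+\xi_j)^2}.$$
We have $0\le\varphi\le2$ and $\int\varphi=2\pi\sqrt h$. By concavity, $\operatorname{tr}F\ge\frac12(1-e^{-2})\varphi$. Plancherel's theorem and the fact that $\operatorname{tr}\Sigma_s$ is nonincreasing now give
$$\frac{1-e^{-2}}2\sqrt h\le\frac1{2\pi}\int\operatorname{tr}F\,d\xi=\int_0^\infty e^{-s}\operatorname{tr}\Sigma_s\,ds\le\frac1{1-e^{-1}}\int_0^1\operatorname{tr}\Sigma_s\,ds .$$
As $(1-e^{-1})(1-e^{-2})/2>1/4$, inequality (9) yields $M\ge\sqrt h/24$. ∎

### 4.4. Tracking under periodic sampling

Both upper bounds rest on the next two statements, proved in Appendices A and B. We write $|\zeta|_H^2=\zeta^\top H\zeta$, and $\operatorname{dist}_H$ for the associated distance.

**Lemma 5.** *Let $Y$ have $m\ge k+3$ independent $\mathcal N(0,W)$ columns, where $W\succ0$ and $k\ge0$. For each vector $u$ there is a random $\hat u\in\operatorname{ran}Y$ with*
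$$\mathbb E\hat u=u,\qquad \mathbb E|\hat u-u|^2\le\frac{\operatorname{tail}_k(W)}{m-k-2}\,u^\top W^{-1}u .$$

**Proposition 6.** *Let $(A,G)$ be controllable with $2\alpha<1$, and let $T$ be an intersample time of the periodic or Poisson clock of rate one. Given $T$, let $Y$ have $M-1$ independent $\mathcal N(0,W_T)$ columns. Suppose that $H\succ0$ satisfies*
$$\mathbb E\operatorname{dist}_H^2(\Phi_T\zeta,\operatorname{ran}Y)<|\zeta|_H^2\qquad\text{for all }\zeta\ne0. \tag{10}$$
*Then the filter (2)–(3) with $\widetilde V=vH^{-1}$ tracks for all sufficiently small $v>0$.*

To verify (10) for a normalized pair, we steer the mean error along the stable flow of $-A^\top$. Fix $t$ and $\zeta$, and put
$$u=(\Phi_t-\Phi_t^{-\top})\zeta=W_t\Phi_t^{-\top}\zeta .$$
Suppose that $\mathbb E\hat u=u$ and $\mathbb E|\hat u-u|^2\le\kappa\,u^\top W_t^{-1}u$. Then (8) gives, for every $0\prec H\preceq I$,
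$$\mathbb E|\Phi_t\zeta-\hat u|_H^2\le\zeta^\top\Big(\Phi_t^{-1}H\Phi_t^{-\top}+\kappa\int_0^t\Sigma_s\,ds\Big)\zeta. \tag{11}$$

*Proof of item 1 of Theorem 2.* Let $k=\lceil12L\rceil$ and $M=k+4$, so that $M\le13\sqrt n$ for $L\ge5$. In normalized coordinates, take $t=1$ and $H=I$ in (11). By (8), the right side is less than $|\zeta|^2$ whenever $\kappa<1$ and $\zeta\neq0$. By Lemma 5 and Proposition 6, it therefore suffices to show, in the original coordinates, that
$$\operatorname{tail}_k(\Gamma^{-1/2}W_1\Gamma^{-1/2})<1 .$$

First,
$$\langle f,\Gamma f\rangle\ge\int_0^Le^{-2as}f(s)^2ds\ge e^{-L}\|f\|^2.$$
Next, $\|A\|\le a+\pi L\le4L$. By Taylor's formula, for $0\le s\le1$ the distance from $\Phi_sg$ to $\operatorname{span}(g,Ag,\dots,A^{k-1}g)$ is at most
$$\frac{(4L)^k}{k!}e^a\sqrt L\le(e/3)^{12L}e^a\sqrt L\le e^{a-L}\sqrt L .$$
Hence $\operatorname{tail}_k(W_1)\le e^{2a}(L+n)e^{-2L}$. The normalized tail is thus at most $(L+L^2)e^{1-L}$, which is less than $1$ for $L\ge5$. ∎

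### 4.5. Tracking under Poisson sampling

Let $j=\lfloor10h\rfloor+1$ and $M=2j+2\le20h+4$. We verify (10) for $T$ exponential with mean one. This will complete the proof of Theorem 3.

*Step 1: the variance of one correction.* Assume first that all eigenvalues of $A$ have nonnegative real part. Since $\mathbb E[(1+T)(e^{T/5}-1)]=13/16$, we can choose $\sigma>0$ so that $h+n\sigma\le j/10$ and
$$\kappa(t):=e^{2\sigma t}(e^{t/5}-1)\quad\text{satisfies}\quad c_0:=1-\mathbb E[(1+T)\kappa(T)]>0 .$$
Normalize the pair $(A+\sigma I,G)$ and mark its matrices with a prime. Then $\Phi'_t=e^{\sigma t}\Phi_t$ and $e^{-2\sigma t}W'_t\preceq W_t\preceq W'_t$.

By (8), the eigenvalues $w_i$ of $W'_t$ satisfy
$$\sum_i\log(1+w_i)=2(h+n\sigma)t\le jt/5 .$$
For $i\ge j$ we therefore have $\log(1+w_i)\le t/5$. Convexity of the exponential gives $w_i\le\frac{e^{t/5}-1}{t/5}\log(1+w_i)$ for these $i$. Summing,
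$$\operatorname{tail}_{j-1}(W_t)\le\operatorname{tail}_{j-1}(W'_t)\le j(e^{t/5}-1).$$
Apply Lemma 5 to $W_t$ with $k=j-1$ and $m=2j+1$, and use $W_t^{-1}\preceq e^{2\sigma t}W_t'^{-1}$. Given $T=t$, we obtain (11) for the primed pair, with $\kappa=\kappa(t)$ and $\hat u\in\operatorname{ran}Y$.

*Step 2: a metric from the renewal equation.* Define
$$\psi(s)=\mathbb E[\kappa(T);T>s],\qquad \gamma(s)=c_0+\psi(s)+\int_0^s\psi,\qquad H=\int_0^\infty\gamma(s)\Sigma'_s\,ds .$$
Since $\psi\le\mathbb E\kappa(T)$ and $\int_0^\infty\psi=\mathbb E[T\kappa(T)]$, we have $c_0\le\gamma\le1$. Thus $c_0I\preceq H\preceq I$. Direct integration gives
$$\gamma(s)-\int_0^se^{-t}\gamma(s-t)\,dt-\psi(s)=c_0e^{-s}.$$
Because $\Phi_t'^{-1}\Sigma'_s\Phi_t'^{-\top}=\Sigma'_{s+t}$, it follows that
$$H-\mathbb E\Big[\Phi_T'^{-1}H\Phi_T'^{-\top}+\kappa(T)\int_0^T\Sigma'_s\,ds\Big]=c_0\int_0^\infty e^{-s}\Sigma'_s\,ds\succ0 .$$
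Together with (11), this proves (10) with $\Phi'_T$ in place of $\Phi_T$. Since $\Phi_T=e^{-\sigma T}\Phi'_T$, it proves (10) itself.

*Step 3: stable modes.* In general, write $A=\operatorname{diag}(A_+,A_-)$, where $A_-$ is Hurwitz and the eigenvalues of $A_+$ have nonnegative real part. Split $\zeta$ and the rows of $Y$ accordingly.

Step 2 supplies $H_+$ for the first block. Let $R$ be the random matrix of least-squares coefficients, so that
$$\big|(e^{A_+T}-Y_+R)\zeta_+\big|_{H_+}=\operatorname{dist}_{H_+}(e^{A_+T}\zeta_+,\operatorname{ran}Y_+).$$
Replace $R$ by zero whenever $\|Y_-R\|$ exceeds a large constant. As $\mathbb E\|e^{A_+T}\|^2<\infty$, dominated convergence shows that we still have
$$\mathbb E\big|(e^{A_+T}-Y_+R)\zeta_+\big|_{H_+}^2\le\rho_+|\zeta_+|_{H_+}^2,\qquad\rho_+<1.$$

Choose $H_-\succ0$ with $A_-^\top H_-+H_-A_-\prec0$. Since $Y_-R$ is now bounded, Young's inequality gives constants $\rho_-<1$ and $c>0$ with
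$$\mathbb E\big|e^{A_-T}\zeta_--Y_-R\zeta_+\big|_{H_-}^2\le\rho_-|\zeta_-|_{H_-}^2+c|\zeta_+|_{H_+}^2 .$$
Then $H=\operatorname{diag}(H_+,\epsilon H_-)$ satisfies (10) for $0<\epsilon<(1-\rho_+)/c$. Proposition 6 gives $M_{\rm Poi}\le20h+4$.

Finally, $h\le576M_{\rm per}^2$ by Section 4.3, so $M_{\rm Poi}\le12000M_{\rm per}^2$. ∎

## 5. Conclusions

For controllable, fully observed systems with $\lambda>2\alpha$, the worst-case cost of Poisson sampling for hull filters is exactly quadratic in the ensemble size. The cause is the occurrence of long gaps. It is not their unpredictability, since the lower bound holds when all sampling times are announced in advance. In the example, an ensemble of size $o(n)$ cannot approximate the Poisson-sampled optimal filter in mean square uniformly in time.

The divergence in Theorem 2 concerns moments, and we do not claim almost sure divergence. The upper bounds give boundedness with a tuned $\widetilde V$, and not near-optimal error. It remains open how far $M_{\rm Poi}$ can fall below $h/\lambda$, and how the sizes change for the untuned vanilla filter or with partial observations.

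## Appendix A. Tools for Analysis

We use the formula for the mean of an inverse Wishart matrix: if $Z$ is a $j\times m$ standard Gaussian matrix and $m\ge j+2$, then $\mathbb E(ZZ^\top)^{-1}=I/(m-j-1)$. In particular, $\mathbb E[1/\chi_3^2]=1$.

*Proof of Lemma 4.* The $M$ perturbed points have a joint density. They are therefore almost surely linearly independent, and $d'>0$.

Multiply $[\eta^0,\dots,\eta^M]$ on the right by a matrix whose columns form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{M+1}$. The result $Y$ has $M$ independent $\mathcal N(0,W)$ columns, which span the same space as the differences $\eta^i-\eta^0$.

Let $\mathcal V$ be the orthogonal complement of $\operatorname{span}(u^1,\dots,u^M,Wz)$, and let $X=\Pi_{\mathcal V}Y$. The matrix $X$ has full column rank almost surely. It is independent of $Y^\top z$, because $\Pi_{\mathcal V}Wz=0$. Put
$$z'=z-X(X^\top X)^{-1}Y^\top z .$$
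Then $Y^\top z'=0$ and $\langle z',u^i\rangle=1$ for all $i$. By (5), $d'^{-2}\le|z'|^2$. Conditioning on $X$,
$$\mathbb E|z'|^2=|z|^2+z^\top Wz\;\mathbb E\operatorname{tr}(X^\top X)^{-1}.$$

The $j$th diagonal entry of $(X^\top X)^{-1}$ is $|\Pi_{\mathcal V'}Y_j|^{-2}$, where $\mathcal V'$ is the orthogonal complement in $\mathcal V$ of the other columns of $X$. The space $\mathcal V'$ is independent of $Y_j$ and has codimension at most $2M$. Given $\mathcal V'$, the variable $|\Pi_{\mathcal V'}Y_j|^2$ has the law of $\sum_iw'_i\xi_i^2$. Here the $\xi_i$ are independent standard normals, the $w_i'$ are nonincreasing, and $w'_i\ge w_{i+2M}$ by interlacing.

Grouping the terms in threes bounds this sum below by $\sum_lw'_{3l}C_l$, where each $C_l$ has the law $\chi^2_3$. By convexity of $x\mapsto1/x$, its reciprocal has mean at most
$$\frac1{\sum_lw'_{3l}}\le\frac3{\sum_{i\ge3}w'_i}\le\frac3{\operatorname{tail}_{2M+2}(W)} .$$
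Summing over the $M$ diagonal entries proves the lemma. ∎

*Proof of Lemma 5.* We adapt the splitting used by Halko et al. (2011). We may assume $u\ne0$. Write $Y=W^{1/2}Z$ and $u=W^{1/2}z$. Let $\mathcal V$ be spanned by $z$ and the $k$ leading eigenvectors of $W$, or all of them if there are fewer. Its dimension is $j\le k+1$.

The matrices $Z_1=\Pi_{\mathcal V}Z$ and $Z_2=Z-Z_1$ are independent, and $Z_1$ maps onto $\mathcal V$ almost surely. Let $c$ be the least-norm solution of $Z_1c=z$. Then $\mathbb E|c|^2=|z|^2/(m-j-1)$. The vector
$$\hat u=Yc=u+W^{1/2}Z_2c$$
has mean $u$, and
$$\mathbb E|\hat u-u|^2=\operatorname{tr}\big((I-\Pi_{\mathcal V})W\big)\,\mathbb E|c|^2\le\frac{\operatorname{tail}_k(W)}{m-k-2}|z|^2 .\qquad∎$$

## Appendix B. Proof of Proposition 6

The filter commutes with linear changes of variables, so we may take $H=I$ and $\widetilde V=vI$. Fix $\beta$ with $\max\{2\alpha,0\}<\beta<1$. Then $\|\Phi_t\|^2+\operatorname{tr}W_t\le ce^{\beta t}$. Here and below, $c$ denotes constants independent of $k$ and $t$.

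*Recursions.* Let $\tau_0=0$, $T_k=\tau_k-\tau_{k-1}$ and $\zeta_k=\widehat S_{\tau_k}-x_{\tau_k}$. Let $X_k=[S^1_{\tau_k},\dots,S^M_{\tau_k}]O$, where the columns of $O$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^M$. With $\mathcal K_v(X)=XX^\top(XX^\top+MvI)^{-1}$, equations (2)–(3) become
$$X_k^-=\Phi_{T_k}X_{k-1}+Y_k,\qquad K_k=\mathcal K_v(X_k^-),$$
$$X_k=(I-K_k)X_k^--\sqrt v\,K_kZ_k,\qquad \zeta_k=(I-K_k)\Phi_{T_k}\zeta_{k-1}+r_k .$$
The pairs $(T_k,Y_k)$ are independent copies of $(T,Y)$. The matrix $Z_k=[\nu_k^1,\dots,\nu_k^M]O/\sqrt v$ is standard Gaussian and independent of the average $\bar\nu_k$ of the perturbations. The remainder is
$$r_k=(I-K_k)\bar\eta_k+K_k(\nu_k-\bar\nu_k),$$
where $\bar\eta_k\sim\mathcal N(0,(1+1/M)W_{T_k})$ given $T_k$ and the past.

Let $\mathcal G_k$ be generated by the initial data and all the random inputs up to time $\tau_k$ except $Z_k$. Then $\tau_k$ and $\zeta_k$ are $\mathcal G_k$-measurable, and $(Z_k,T_{k+1},Y_{k+1})$ is independent of $\mathcal G_k$.

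*Contraction.* We have $0\preceq K_k\preceq I$. Each singular value $s$ of $X_k^-$ becomes $vs/(v+s^2/M)\le\sqrt{vM}$ in $(I-K_k)X_k^-$. Thus, for $k\ge1$,
$$\|X_k\|\le\sqrt v\,(\sqrt M+\|Z_k\|).$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}Y$, let $Z$ be an independent standard Gaussian matrix, and set
$$\Delta_v=\sup\big\{\|\mathcal K_v(Y+\Phi_TX)-\Pi\|:\ \|X\|\le\sqrt v(\sqrt M+\|Z\|)\big\}\le1 .$$
Since $Y$ has maximal rank, $\Delta_v\to0$ almost surely as $v\to0$. For $k\ge1$ and $0<\sigma<1-\beta$,
$$\mathbb E\big[e^{\sigma T_{k+1}}|(I-K_{k+1})\Phi_{T_{k+1}}\zeta_k|^2\,\big|\,\mathcal G_k\big]\le\zeta_k^\top\,\mathbb E\big[e^{\sigma T}\Phi_T^\top(I-\Pi+3\Delta_vI)\Phi_T\big]\,\zeta_k .$$
Condition (10) says that $\mathbb E[\Phi_T^\top(I-\Pi)\Phi_T]\prec I$. By dominated convergence, the right side is at most $\rho|\zeta_k|^2$, with $\rho<1$, for all small $\sigma$ and $v$. Also $\mathbb E[e^{\sigma T_{k+1}}|r_{k+1}|^2\mid\mathcal G_k]\le c$. Young's inequality gives $\rho'<1$ such that
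$$\mathbb E\big[e^{\sigma T_{k+1}}|\zeta_{k+1}|^2\,\big|\,\mathcal G_k\big]\le\rho'|\zeta_k|^2+c,\qquad k\ge1. \tag{12}$$

*Deterministic times.* Fix $t$ and define
$$u_k=\mathbb E\big[e^{-\sigma(t-\tau_k)}|\zeta_k|^2;\tau_k\le t\big],\qquad b_k=\mathbb E\big[e^{-\sigma(t-\tau_k)};\tau_k\le t\big].$$
For both clocks, $\sum_kb_k\le1+1/\sigma$. We have $u_0,u_1\le c$, and (12) gives $u_{k+1}\le\rho'u_k+cb_k$ for $k\ge1$. Hence $\sum_ku_k\le c$.

Finally, decompose according to the last sample up to time $t$. Since $\mathbb P(T>s)e^{\beta s}\le ce^{-\sigma s}$,
$$\mathbb E|\widehat S_t-x_t|^2\le c\sum_k\mathbb E\big[e^{\beta(t-\tau_k)}(1+|\zeta_k|^2);\ \tau_k\le t<\tau_{k+1}\big]\le c\sum_k(b_k+u_k)\le c .\qquad∎$$
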